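# THE MARKOV PROPERTY OF ARMA PROCESSES WITH ABSOLUTELY CONTINUOUS OR SINGULAR INNOVATIONS

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

Consider a stationary causal ARMA process with a nontrivial moving average part and nondegenerate i.i.d. innovations having a logarithmic moment. It is proved to be a Markov chain of finite order in exactly two cases: the innovation is a function of finitely many observations, or the process is Gaussian and the moving average part cancels in the spectral density. The first case is impossible when the innovation law has an absolutely continuous component. When that law is carried by a set of packing dimension less than one, the first case occurs for almost every moving average polynomial with real zeros.

Key Words and Phrases: ARMA process; Markov chain of finite order; characterization of the normal law; singular innovations; restricted projections.

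## 1. INTRODUCTION

Let $\{\varepsilon_t, t\in\mathbb Z\}$ be i.i.d. real random variables with a nondegenerate law $\nu$ such that
$$E\log^+|\varepsilon_0|<\infty. \tag{1}$$
Let $\phi(z)=1-\phi_1z-\dots-\phi_pz^p$ and $\theta(z)=\theta_0+\dots+\theta_qz^q$ be real polynomials satisfying
$$q\ge1,\quad \theta_0\theta_q\ne0,\quad \phi(z)\neq0\ \text{ for } |z|\le1,\quad \phi \text{ and }\theta\text{ are coprime}. \tag{2}$$
The zeros of $\theta$ may lie inside, on or outside the unit circle. With $B$ the backward shift, denote by $X=\{X_t\}$ the stationary causal solution of
$$\phi(B)X_t=\theta(B)\varepsilon_t=:V_t. \tag{3}$$

A sequence is Markov of order $r\geq 1$ if the conditional law of each term, given all earlier terms, depends only on the last $r$ of them. The two sides of any block of at least $r$ consecutive terms are then conditionally independent given the block. We call $X$ *finitely invertible* if, for some $k$ and some Borel function $G$,
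$$\varepsilon_0=G(X_{-k},\dots,X_0)\quad\text{a.s.} \tag{4}$$

Harel and Puri (1995, Example 56) apply their limit theorems for nearest neighbor regression estimates to the model
$$X_i=aX_{i-1}+b\varepsilon_i+\varepsilon_{i-1},\qquad i\ge1,\quad |a|<1, \tag{5}$$
which they treat as a Markov process. The pair $(X_i,\varepsilon_i)$ is Markov, but the estimates use $X_i$ alone. We ask for which coefficients and which laws $\nu$ the observed sequence is itself Markov, of any finite order.

For normal innovations the answer can be read from the spectral density (Doob, 1944). Slud (1982) proved that a stationary sequence whose linear residuals of all large orders are independent of their regressors is Gaussian, degenerate or Markov. Adler, Cambanis and Samorodnitsky (1990) studied the Markov property of symmetric stable processes. Rosenblatt (2000) treats the Markov property of noncausal autoregressions, and nonlinear prediction in non-Gaussian linear models; on the latter see also Kanter (1979). To our knowledge, the question for (3) with a general law $\nu$ has not been considered.

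Section 2 gives a necessary and sufficient condition under (1) and (2) alone. It implies that a non-normal law with an absolutely continuous component never produces a Markov process. Section 3 shows that the opposite is typical for laws of any dimension below one, when $\theta$ has real zeros. The applications to (5) are in Section 3.2.

We shall often use the following fact: $W$ is a.s. a Borel function of $Y$ if and only if two copies of $W$, conditionally independent given $Y$, coincide a.s.

## 2. CHARACTERIZATION OF THE MARKOV PROPERTY.

Let $e_k\in\mathbb R^{\mathbb Z}$ be the $k$th unit sequence. Write $\mu$ for the law of $X$ and $\mu_w$ for that of $X+w$.

If $\nu$ has a density, so do the finite-dimensional laws of the linear processes considered below. Indeed, finitely many shifts of a nonzero sequence in $\ell^2$ are linearly independent, as their Fourier transforms show. Hence $(X_1,\dots,X_n)$ is an invertible affine function of $n$ suitably chosen innovations when the others are fixed.

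**THEOREM 6.** *Suppose that (1) and (2) hold. Then $X$ is Markov of some finite order if and only if*

*(i) $X$ is finitely invertible, or*

*(ii) $\nu$ is normal and $z^q\theta(1/z)$ divides $\phi(z)$.*

*Case (i) cannot occur if $\nu$ has a nonzero absolutely continuous component.*

PROOF. In the identity
$$X_{t+1}=\sum_{j=1}^p\phi_jX_{t+1-j}+\sum_{j=1}^q\theta_j\varepsilon_{t+1-j}+\theta_0\varepsilon_{t+1} \tag{7}$$
the last term is independent of the past. Hence (i) implies the Markov property.

Let $\nu$ be normal. Then $X$ is Markov of finite order exactly when $|\theta/\phi|^2=1/|\psi|^2$ on the unit circle for some real polynomial $\psi$. This identity implies that $\theta(z)$ divides $\phi(z)z^p\phi(1/z)$. By (2), it then divides $z^p\phi(1/z)$, which gives (ii). Conversely, under (ii) we may take $\psi(z)=\phi(z)/(z^q\theta(1/z))$.

Now suppose that $X$ is Markov of order $r$.

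*Assume that $\nu$ is not absolutely continuous.* Let $\varepsilon'$ be a conditionally independent copy of $\varepsilon$ given $\{V_t,t\le0\}$. The difference $d=\varepsilon'-\varepsilon$ satisfies $\theta(B)d_t=0$ for $t\le0$. Lemma 29(b) of the Appendix, with time reversed, gives $d_0=0$. Thus $\varepsilon_0$ is a function of $\{X_t,t\le0\}$. Conditioning instead on $\{V_t,t\ge0\}$ shows that it is also a function of $\{X_t,t\ge-p\}$.

For $k\ge\max(p,r)$, these two families are conditionally independent given $X_{-k},\dots,X_0$. So $\varepsilon_0$ is conditionally independent of itself, and (4) follows.

*Assume that $\nu$ has a density.* We show that it is normal. By Lemma 15, $\mu$ and $\mu_{ue_0}$ are not mutually singular for some $u\ne0$. We can therefore couple $(X,\varepsilon)$ with a copy $(X',\varepsilon')$ so that $X'=X+ue_0$ with positive probability. On this event $d=\varepsilon'-\varepsilon$ satisfies $\theta(B)d=u\phi(B)e_0$. By Lemma 29(a), both tails of $d$ decrease exponentially. Hence
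$$\theta(z)\sum_td_tz^t=u\phi(z)\ne0,\qquad |z|=1,$$
and $\theta$ has no zero on the unit circle.

Let $\pi$ be the sequence of Laurent coefficients of $\phi/\theta$ on that circle. It decreases exponentially, and by (2) its support is infinite. Convolution with $\pi$ is a linear bijection of
$$D=\{x:\limsup_{|t|\to\infty}|x_t|^{1/|t|}\le1\}.$$
By (1), $\varepsilon$ and $X$ belong to $D$ a.s., and $\pi*X=\varepsilon$. Lemma 17 shows that $\nu$ is normal.

It remains to prove the last assertion. Suppose that (4) holds, and regard $X_{-k},\dots,X_0$ as linear forms in the innovations. The form $\varepsilon_0$ is not in their span, since otherwise $\theta$ would divide $\phi$. Hence they all vanish on some sequence $w$ with $w_0=1$ and support in a finite interval $[-m,0]$.

Fix typical values of $\varepsilon_t$, $t<-m$. If $\nu$ has an absolutely continuous component, (4) holds for $(\varepsilon_{-m},\dots,\varepsilon_0)$ in a set of positive Lebesgue measure. By Steinhaus' theorem, this set contains two points differing by $uw$ with $u\neq0$. They give the same right side in (4) and different left sides, a contradiction. ∎

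For innovations with a density and finite variance, the argument does not require a rational filter.

**THEOREM 8.** *Let $X_t=\sum_{j\in\mathbb Z}a_j\varepsilon_{t-j}$, where $0<\sum a_j^2<\infty$ and $\nu$ is a non-normal law with a density, mean 0 and variance 1. If $X$ is Markov of order $r$, then $\sum_j\pi_jX_{t-j}=\varepsilon_t$ for a sequence $\pi$ supported by $r+1$ consecutive integers.*

PROOF. Suppose that $X_0$ lies in the closed linear span of the other $X_t$. Then there are finite linear forms $L_n$, not involving $x_0$, such that $x_0-L_n(x)\to0$ $\mu$-a.s. Under $\mu_{ue_0}$ the limit is $u$, which contradicts Lemma 15.

Hence some variable $X_0^*=\sum_t\pi_t\varepsilon_t$, with $\pi\in\ell^2$, satisfies $E(X_0^*X_k)=I_{[k=0]}$. That is, $a*\pi=e_0$. The Fourier transform of $a$ is therefore nonzero a.e., and the shifts of $a$ span a dense subspace of $\ell^2$. Choose new finite linear forms $L_n$ with $L_n(X)\to\varepsilon_0$ a.s. and in $L^2$. Taking inner products with the shifts of $X_0^*$ gives $L_n(e_k)\to\pi_{-k}$.

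Put $(\Pi x)_t=\lim_nL_n(x_{t+\cdot})$. Let $D$ consist of those $x$ for which these limits exist and
$$x_t=\lim_m\sum_{|j|\le m}a_{t-j}(\Pi x)_j\quad\text{for all }t.$$
Then $D$ and $\Pi$ satisfy the hypotheses of Lemma 17. Thus $\pi_t\pi_{t-k}=0$ whenever $k>r$, and $a*\pi=e_0$ gives the result. ∎

## 3. INNOVATIONS OF DIMENSION LESS THAN ONE.

### 3.1 Main Theorem.

**THEOREM 9.** *Suppose that $\nu$ satisfies (1) and is carried by a Borel set of packing dimension $s<1$. Fix $q\geq1$ and put $n=\lfloor (q+1)/(1-s)\rfloor+1$. For Lebesgue almost every $(\lambda_1,\dots,\lambda_q)\in\mathbb R^q$ the following holds. Whenever*
$$\theta(z)=\theta_0\prod_{j=1}^q(1-\lambda_jz) \tag{10}$$
*and $\phi$ satisfy (2), the vector $(\varepsilon_1,\dots,\varepsilon_n)$ is a.s. a Borel function of $(V_{q+1},\dots,V_n)$, and $X$ is Markov of order $n+p-q$.*

**Remark 11.** Almost every linear map into a space of dimension larger than that of a measure is injective on a set of full measure; see Alberti et al. (2019) and Barański, Gutman and Śpiewak (2020). Those results let the whole matrix vary. In Theorem 9 only $q$ parameters vary, however large $n$ is. We do not know whether the restriction to real zeros can be removed, and we do not claim that the order is optimal.

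### 3.2 Applications.

**THEOREM 12.** *In the model (5), assume (1), and let $X_0$ be any initial value such that $(X_0,\varepsilon_0)$ is independent of $\{\varepsilon_i,i\ge1\}$.*

*(a) Suppose that $\nu$ has a density and that $\{X_i\}$ is Markov of finite order, possibly with time-dependent transitions. Then $b=0$, or $ab=-1$, or $b=-a$ and $\nu$ is normal. In each of these cases the stationary solution is Markov of order one.*

*(b) Suppose that $\nu$ is carried by a Borel set of packing dimension $s<1$. Then for almost every $b$, and all $a$ and $X_0$, the sequence is Markov of order $\lfloor2/(1-s)\rfloor+1$.*

PROOF. Let $\tilde X$ be the stationary solution, constructed with innovations at negative times that are independent of everything else. It is an autoregression if $b=0$, and it is i.i.d. in the other two cases of (a).

For the necessity in (a), let $b\neq0$ and $ab\ne-1$. We have $X_i-\tilde X_i=a^i(X_0-\tilde X_0)$. Given $X_0$ and $\{\varepsilon_i,i\le m\}$, the laws of $(X_{m+1},\dots,X_{m+k})$ and $(\tilde X_{m+1},\dots,\tilde X_{m+k})$ are translates of one fixed absolutely continuous law. The difference of the translations tends to zero as $m\to\infty$. So the density of the first vector converges in $L^1$ to that of $(\tilde X_1,\dots,\tilde X_k)$.

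Conditional independence is the identity $f(x,y,z)f(y)=f(x,y)f(y,z)$ between a density and its marginals. It passes to the limit along an a.e. convergent subsequence. Since $k$ is arbitrary, $\tilde X$ is Markov, and Theorem 6 applies.

Part (b) follows from (7) and the first conclusion of Theorem 9, with $\lambda_1=-1/b$. ∎

Thus, when the innovations have a density, limit theorems for Markov chains cannot be applied directly to (5) outside these three cases, even after grouping consecutive observations. This does not affect Theorems 12 and 46 of Harel and Puri (1995), which make no Markov assumption.

**Example 13.** Let $\varepsilon_0\in[0,1]$ have i.i.d. binary digits, equal to 1 with probability $\beta\in(0,1)$. Its law is carried by a set of packing dimension $-\beta\log_2\beta-(1-\beta)\log_2(1-\beta)$. For each $\beta\ne1/2$, the process (5) is therefore Markov of finite order for almost every $b$. For $\beta=1/2$ it is Markov of no finite order, unless $b=0$ or $ab=-1$.

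**Example 14.** Let $\nu$ be uniform on $\{0,1\}$ and $\theta(z)=1-z$. If $\phi=1$, long runs of zeros and of ones give the same observations. So (4) fails and $X$ is Markov of no finite order, which shows that the exceptional set in Theorem 9 is needed. If $\phi(z)=1-z/10$, then $X_0=\sum_{j\geq 0}10^{-j}V_{-j}$ determines all the $V_{-j}$, and hence $\varepsilon_0$. In that case $X$ is Markov of order one.

## 4. AUXILIARY RESULTS.

For finite measures $\mu'$ and $\mu''$, let $\sqrt{\mu'\mu''}$ be the measure whose density, relative to any dominating measure, is the geometric mean of their densities. It vanishes exactly when they are mutually singular. The operation commutes with products of two measures and with injective Borel maps between standard Borel spaces.

**LEMMA 15.** *Let $X$ be a stationary Markov sequence of order $r$ with absolutely continuous finite-dimensional laws. For $k>r$ and all real $u,v$,*
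$$\sqrt{\mu\,\mu_{ue_0+ve_k}}=\sqrt{\mu_{ue_0}\,\mu_{ve_k}}. \tag{16}$$
*This measure is nonzero if $|u|$ and $|v|$ are small.*

PROOF. Let $Y=\{X_t,t\ne0,k\}$. By the Markov property, $X_0$ and $X_k$ are conditionally independent given $Y$. Their conditional law depends only on the coordinates in $[-r,k+r]$, so it is absolutely continuous. Thus $\mu$ has a density $f(x_0,y)g(x_k,y)$ relative to $dx_0\,dx_k\,P(Y\in dy)$. Both sides of (16) have density
$$\{f(x_0,y)f(x_0-u,y)g(x_k,y)g(x_k-v,y)\}^{1/2}.$$
Its integral tends to 1 as $u,v\to0$, by continuity of translation in $L^2$. ∎

**LEMMA 17.** *In addition, let $\nu$ have a density $f$. Let $D\subset\mathbb R^{\mathbb Z}$ be a Borel linear subspace containing every $e_k$, with $\mu(D)=1$. Let $\Pi:D\to\mathbb R^{\mathbb Z}$ be Borel, linear and injective, with $\Pi X=\varepsilon$ a.s. and $(\Pi e_k)_t=\pi_{t-k}$. If $\pi_t\pi_{t-k}\ne0$ for some $t$ and some $k>r$, then $\nu$ is normal.*

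PROOF. The image of $\mu_w$ under $\Pi$ is the law of $\varepsilon+\Pi w$, which is a product measure. Apply $\Pi$ to (16) and take the $t$th marginal. With $y=u\pi_t$ and $z=v\pi_{t-k}$, we obtain, for all small $y$ and $z$,
$$f(x)f(x-y-z)=c(y,z)f(x-y)f(x-z)\quad\text{for a.e. }x, \tag{18}$$
where $0<c(y,z)<\infty$. Taking $y=z$ shows that $\{f>0\}$ is invariant under small translations, up to null sets. Hence $f>0$ a.e.

We finish with finite differences, as in the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973). A measurable function whose increment by each small $z$ is a.e. constant is a.e. affine. Indeed, the constant is additive and measurable in $z$, hence linear, and Fubini's theorem applies.

By (18), $\log f(x)-\log f(x-y)$ is therefore affine in $x$, with slope $\kappa(y)$, say. Symmetry gives $\kappa(y)z=\kappa(z)y$, so $\kappa(y)=\kappa y$. The same fact now shows that $\log f(x)-\kappa x^2/2$ is affine. ∎

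Let $I$ be a compact interval. Let $\Gamma:I\to\mathbb R^N$ be smooth, with $\Gamma',\dots,\Gamma^{(N)}$ linearly independent at every point. Fix $0<\alpha<m<N$, with $m$ an integer, and a constant $C_0$. Let $P_\lambda$ be the orthogonal projection on the span of $\Gamma'(\lambda),\dots,\Gamma^{(m)}(\lambda)$.

A *slab with label* $\lambda\in I\cap\delta\mathbb Z$ is the inverse image under $P_\lambda$ of a ball of radius $C_0\delta$. We consider families $F$ of dyadic cubes of side $\delta$, contained in a fixed bounded set, such that
$$\text{each dyadic cube of side }\ell\ge\delta\text{ contains at most }(\ell/\delta)^\alpha\text{ members of }F. \tag{19}$$
The next lemma is the incidence estimate of Gan, Guo and Wang (2024, Theorem 2.1), applied to Lebesgue measure on the union of the cubes.

**LEMMA 20.** *For every $\eta>0$ there is $\zeta>0$ such that the following holds for all sufficiently small dyadic $\delta$. Let $F$ satisfy (19), and let $\mathcal W$ be a family of slabs. If each cube of $F$ lies in slabs of $\mathcal W$ with at least $\delta^{\zeta-1}$ distinct labels, then $\#\mathcal W\ge\delta^{\eta-1}\#F$.*

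## 5. PROOF OF THEOREM 9.

Define $T_\lambda:\mathbb R^N\to\mathbb R^{N-1}$ by $T_\lambda x=(x_{i+1}-\lambda x_i)_{i<N}$. Its kernel is spanned by $\gamma(\lambda)=(1,\lambda,\dots,\lambda^{N-1})$.

Lemma 20 allows a loss of $\delta^{-\eta}$, so it cannot directly exclude two points with the same image under $T_\lambda$. We use instead the projection along both $\gamma(\lambda)$ and $\gamma'(\lambda)$. Pairs that collide at nearby values of $\lambda$ then place about $\delta^{-1/2}$ cubes in one slab.

**LEMMA 21.** *Let $N\geq3$, and let $\omega$ be a probability on $\mathbb R^N$ carried by a Borel set of Hausdorff dimension less than $N-2$. Let $\Lambda$ be uniform on $I$. Suppose that each of $U$ and $U'$ has law $\omega$ and is independent of $\Lambda$. If $T_\Lambda U=T_\Lambda U'$ a.s., then $U=U'$ a.s.*

PROOF. Identify a polynomial of degree less than $N$ with its vector of coefficients. Take $\Gamma'(\lambda)=(z-\lambda)^{N-1}$ and $m=N-2$. The derivatives $\Gamma^{(i)}(\lambda)$, $1\le i\le N$, are nonzero multiples of $(z-\lambda)^{N-i}$, so they form a basis. The range of $P_\lambda$ consists of the polynomials with a double zero at $\lambda$. Hence $P_\lambda$ annihilates $\gamma(\lambda)$ and $\gamma'(\lambda)$, and
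$$|P_\lambda\gamma(\lambda')|\le C|\lambda-\lambda'|^2,\qquad\lambda,\lambda'\in I. \tag{22}$$

Write $U'=U+R\gamma(\Lambda)$ and suppose that $P(R\ne0)>0$. Choose $0<\alpha<N-2$, a compact set $E$ of Hausdorff dimension less than $\alpha$, and $L$, so that
$$\Omega_0=\{U'\in E,\ 1/L\le|R|\le L\}$$
has positive probability. Below, $j_0$ is large, and $c,C$ denote positive constants independent of it.

*Choice of a scale.* We use a standard covering argument (cf. Katz and Tao, 2001). Cover $E$ by finitely many dyadic cubes whose sides, raised to the power $\alpha$, have sum less than $2^{-j_0\alpha}$. Whenever the cubes of one size violate (19) inside a larger cube, replace them by that cube. Both the sum and the number of cubes decrease, so the procedure stops. We obtain families $F_j$, $j\ge j_0$, of cubes of side $2^{-j}$, each satisfying (19) and $\#F_j\le2^{j\alpha}$.

For some $j\ge j_0$, we have $P(\Omega_0,\ U'\in\bigcup F_j)\ge j^{-2}$. Put $\delta=2^{-j}$. The cubes of $F_j$ with $\omega(Q)<\delta^N$ have total mass at most $\delta^2$. Sort the others into at most $Nj+1$ dyadic classes according to their mass. This gives $F\subset F_j$ and $w>0$ such that, with $\Omega_1=\Omega_0\cap\{U'\in\bigcup F\}$,
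$$w\le\omega(Q)\le2w\ \ (Q\in F),\qquad w\,\#F\le1,\qquad P(\Omega_1)\ge j^{-4}. \tag{23}$$

*Many cubes in one slab.* Divide $I$ into equal intervals of length between $\sqrt\delta/2$ and $\sqrt\delta$. Let $K$ be the one containing $\Lambda$. The event
$$\Omega_2=\Omega_1\cap\{P(\Omega_1\mid U,K)\ge j^{-4}/2\}$$
has probability at least $j^{-4}/2$. Put $S=\{U+y\gamma(\lambda):|y|\le L,\ \lambda\in K\}$.

Given $U$ and $K$, the variable $\Lambda$ is uniform on $K$. The first two coordinates of $U'-U$ are $R$ and $R\Lambda$. So on $\Omega_1$, the condition $U'\in Q$ confines $\Lambda$ to an interval of length $C\delta$ determined by $U$ and $Q$. Therefore
$$P(\Omega_1,\ U'\in Q\mid U,K)\le C\sqrt\delta\;I_{[Q\cap S\ne\emptyset]}.$$
Summing over $Q\in F$, we see that on $\Omega_2$ the set $S$ meets at least $M=cj^{-4}\delta^{-1/2}$ cubes of $F$. It also contains $U'$. If $\Lambda^*$ is the point of $I\cap\delta\mathbb Z$ nearest to $\Lambda$, then (22) shows that $P_{\Lambda^*}S$ has diameter at most $C\delta$.

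Call a pair $(Q,\lambda)\in F\times(I\cap\delta\mathbb Z)$ *crowded* if $P_\lambda$ maps the centers of at least $M$ cubes of $F$ to within $C_1\delta$ of the image of the center of $Q$. For a suitable constant $C_1$, the cube containing $U'$ and the label $\Lambda^*$ form a crowded pair on $\Omega_2$.

*Counting.* Since $U'$ is independent of $\Lambda$, each pair occurs with probability at most $Cw\delta$. By (23), there are at least $cj^{-4}\delta^{-1}\#F$ crowded pairs. There are at most $C/\delta$ labels. Hence some $F'\subset F$, with $\#F'\ge cj^{-4}\#F$, has each of its cubes crowded for at least $cj^{-4}\delta^{-1}$ labels.

For each label, choose a maximal $3C_1\delta$-separated set among the projected centers of the crowded cubes. The balls of radius $C_1\delta$ around its points are disjoint, and each receives at least $M$ centers. So the set has at most $\#F/M$ points. For $C_0$ large enough, the slabs centered at these points contain all the crowded cubes for this label.

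Let $\mathcal W$ be the family of all these slabs. Lemma 20, applied to $F'$ with $\eta=1/4$, yields
$$cj^{-4}\delta^{-3/4}\#F\le\#\mathcal W\le Cj^4\delta^{-1/2}\#F. \tag{24}$$
This is impossible for large $j_0$. ∎

We now prove the theorem. By inner regularity, $\nu$ is carried by a $\sigma$-compact set $A$ of packing dimension at most $s$. The Hausdorff dimension of $A^n$ is at most $ns$ (Mattila, 1995, Theorem 8.10), and $ns<n-q-1$.

Let $\Lambda_1,\dots,\Lambda_q$ be i.i.d., uniform on $I$ and independent of the innovations. Put $U_0=(\varepsilon_1,\dots,\varepsilon_n)$ and $U_i=T_{\Lambda_i}U_{i-1}$. Given $\Lambda_1,\dots,\Lambda_{i-1}$, the vector $U_{i-1}$ is independent of $\Lambda_i$. It lies in a linear image of $A^n$ in $\mathbb R^N$, where $N=n-i+1$ and $ns<N-2$.

Let $U'$ be a conditionally independent copy of $U_{i-1}$ given $(\Lambda_1,\dots,\Lambda_i,U_i)$. Lemma 21, applied conditionally on $\Lambda_1,\dots,\Lambda_{i-1}$, gives $U'=U_{i-1}$ a.s. Thus $U_{i-1}$ is a Borel function of $(\Lambda_1,\dots,\Lambda_i,U_i)$. It follows that $U_0$ is a Borel function of $(\Lambda_1,\dots,\Lambda_q,U_q)$.

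Under (10), $\theta_0U_q=(V_{q+1},\dots,V_n)$. Fubini's theorem gives the first conclusion for almost every point of $I^q$, and $I$ is arbitrary. By (3), $(\varepsilon_{t-n+1},\dots,\varepsilon_t)$ is then a function of the $n+p-q$ observations ending at time $t$. The second conclusion follows from (7). ∎

## 6. APPENDIX.

Let $\xi$ have law $\nu$, and let $Z$ be an independent standard normal variable. Denote by $J(\sigma)$ the Fisher information for location of $\xi/\sigma+Z$. Convolution does not increase Fisher information, so
$$J(\sigma)\le1,\qquad J(\sigma)\le(\sigma/\tau)^2J(\tau)\quad(0<\tau\le\sigma). \tag{25}$$

**LEMMA 26.** *If $\nu$ is not absolutely continuous, then $\int_0^1J(\sigma)\,d\sigma/\sigma=\infty$. For any $\nu$ and any $\sigma>0$, there are Borel functions $g_0,g_1,\dots$ such that, for $\nu$-a.e. $x$ and all $y$,*
$$g_0(x+\sigma y)=\sum_{l\ge0}g_l(x)\,y^l/l!. \tag{27}$$
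*They satisfy $Eg_l(\xi)^2\le l!\,J(\sigma)$ for all $l$, and*
$$Eg_0(\xi)=0,\quad Eg_1(\xi)=J(\sigma),\quad |Eg_l(\xi)|\le(2^ll!)^{1/2}J(\sigma/\sqrt2)\ \ (l\ge2). \tag{28}$$

PROOF. We use a variant of de Bruijn's identity (Stam, 1959). Let $f_\sigma$ be the density of $\xi+\sigma Z$, and put $\Psi(x)=(1+x)\log(1+x)-x$. The heat equation gives
$$-\frac d{d\sigma}\int\Psi(f_\sigma)=\sigma\int\frac{(f_\sigma')^2}{1+f_\sigma}\le\frac{J(\sigma)}\sigma.$$
The calculation is justified because $f_\sigma$ and its derivatives are bounded and integrable. If the integral in the lemma is finite, the densities $f_\sigma$, $\sigma\le1$, are therefore uniformly integrable. Their weak limit $\nu$ is then absolutely continuous.

Next let $f$ be the density of $Y=\xi/\sigma+Z$, and let $h=-f'/f$. Then $h(Y)=E(Z\mid Y)$ and $Eh(Y)^2=J(\sigma)$. With $H_l$ the monic Hermite polynomials, put
$$g_l(x)=E\{h(x/\sigma+Z)H_l(Z)\}.$$
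The $L^2$ expansion $e^{yZ-y^2/2}=\sum H_l(Z)y^l/l!$ gives (27). The Cauchy–Schwarz inequality gives the bound on $Eg_l(\xi)^2$. The first two relations in (28) follow from $h(Y)=E(Z\mid Y)$.

For $l\ge2$, we have $Eg_l(\xi)=(-1)^l\int hf^{(l)}$. Write $f=\tilde f*\varphi$, where $\varphi$ is the $\mathcal N(0,1/2)$ density and $\tilde f$ is the density of $\xi/\sigma+Z/\sqrt2$. Since $f^{(l)}=\tilde f'*\varphi^{(l-1)}$, the Cauchy–Schwarz inequality gives
$$\int\frac{(f^{(l)})^2}f\le\int\frac{(\tilde f')^2}{\tilde f}\int\frac{(\varphi^{(l-1)})^2}\varphi=2^l(l-1)!\,J(\sigma/\sqrt2).$$
One more application, together with $J(\sigma)\le2J(\sigma/\sqrt2)$, completes (28). ∎

**LEMMA 29.** *Let each of $\{\xi_t,t\geq1\}$ and $\{\xi_t',t\geq1\}$ be i.i.d. with law $\nu$, their joint law being arbitrary. Put $d_t=\xi_t'-\xi_t$. Fix a homogeneous linear recurrence of order $q$ with constant real coefficients, the first and last being nonzero. Almost surely on the event that $d$ satisfies this recurrence:*

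*(a) $d_t\to0$ exponentially;*

*(b) if $\nu$ is not absolutely continuous, then $d_t=0$ for all $t$.*

PROOF. A nonzero solution is a sum of terms $ct^kz^t$. Define its *type* $(\rho,k)$ by taking the largest modulus $\rho=|z|$ that occurs, and the largest $k$ at that modulus. There are finitely many types. Fix one, and put $w_t=t^k\rho^t$.

The real solutions that are $O(w_t)$ form a finite-dimensional space. Choose coordinates $u$ on it so that $d_t=w_t\langle u,v_t\rangle$, with deterministic vectors $|v_t|\le1$. If $u$ has the chosen type, then $\langle u,v_t\rangle$ differs by $o(1)$ from a nonzero trigonometric sum with at most $q$ frequencies. The Vandermonde matrix of these frequencies has full rank, so
$$\liminf_{t\to\infty}\sum_{i=0}^{q-1}\langle u,v_{t+i}\rangle^2>0. \tag{30}$$

*Suppose that $w_t\to\infty$.* By (30), $|d_t|\to\infty$ along a set of lower density at least $1/q$. But the strong law bounds the upper density of $\{t:|d_t|>2L\}$ by $2P(|\xi|>L)$. So this type has probability zero.

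*Suppose that $w_t=1$.* Put $g=\arctan$ and $G(y)=Eg(\xi+y)-Eg(\xi)$. For fixed $u_0$ and $b_t=\langle u_0,v_t\rangle$, the strong law, applied to each sequence separately, gives
$$n^{-1}\sum_{t\le n}b_t\{g(\xi_t+b_t)-g(\xi_t')-G(b_t)\}\to0\quad\text{a.s.}$$
These averages are equicontinuous in $u_0$ on bounded sets. Hence a.s. the convergence holds for all $u_0$ at once. Taking $u_0=u$, we get $n^{-1}\sum_{t\leq n} d_tG(d_t)\to0$. This contradicts (30), because $G$ is strictly increasing and $G(0)=0$. Part (a) is proved.

*Suppose that $\rho<1$ and $\nu$ is not absolutely continuous.* Fix $u_0$ of the chosen type and put $b_t=\langle u_0,v_t\rangle$. Let $\Omega$ be the event that $d$ is a solution with coordinates satisfying $|u-u_0|<\eta$. By a countable covering, it suffices to show that $P(\Omega)=0$ for some $\eta\in(0,1]$.

For $M\ge1$, put $\sigma_t=Mw_t$ and $A_n=\sum_{t\le n}J(\sigma_t)$. Below, $c$ and $C$ do not depend on $M$, $\eta$ or $n$. For large $t$, we have $\rho\le\sigma_{t+1}/\sigma_t<1$. By (25), $J\le\rho^{-2}J(\sigma_{t+1})$ on $[\sigma_{t+1},\sigma_t]$, so Lemma 26 gives $A_n\to\infty$.

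For large $t$, (25) also gives $J(\sigma_t)\le\rho^{-2i}J(\sigma_{t+i})$ for all $i\geq0$, and $J(\sigma_t/\sqrt2)\le CJ(\sigma_{t+i_0})$ for a fixed $i_0$ with $\rho^{i_0}<1/\sqrt2$. Summing these inequalities, and using (30) and $J\le1$, we obtain
$$\sum_{t\le n}b_t^2J(\sigma_t)\ge cA_n-O(1),\qquad\sum_{t\le n}J(\sigma_t/\sqrt2)\le CA_n+O(1). \tag{31}$$

Let $g_{t,l}$ be the functions of Lemma 26 for $\sigma=\sigma_t$, and put
$$S_n=\sum_{t\le n}b_t\{g_{t,0}(\xi_t')-g_{t,0}(\xi_t)\}.$$
This is the difference of two sums of independent centered variables, so $\|S_n\|_2\le CA_n^{1/2}$. On $\Omega$, (27) gives
$$S_n=\sum_{l\ge1}\frac1{l!M^l}\sum_{t\le n}b_t\langle u,v_t\rangle^lg_{t,l}(\xi_t). \tag{32}$$

Since $\langle u,v_t\rangle^l=\langle u^{\otimes l},v_t^{\otimes l}\rangle$, replacing each $g_{t,l}(\xi_t)$ by its expectation changes (32) by at most
$$R_n=\sum_{l\ge1}\frac{(|u_0|+1)^l}{l!}\Big|\sum_{t\le n}b_t\{g_{t,l}(\xi_t)-Eg_{t,l}(\xi)\}v_t^{\otimes l}\Big|.$$
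This bound does not involve $u$. Independence and $Eg_{t,l}(\xi)^2\le l!J(\sigma_t)$ give $\|R_n\|_2\le CA_n^{1/2}$.

After this replacement, (28) and (31) show that the term $l=1$ is at least $M^{-1}(c-\eta|u_0|)A_n-O(1)$. The remaining terms have total absolute value at most $CM^{-2}A_n+O(1)$. Choose $\eta$ small and then $M$ large. For some $c'>0$,
$$S_n+R_n\ge c'A_n-O(1)\quad\text{on }\Omega,$$
where the $O(1)$ term is deterministic. Chebyshev's inequality gives $P(\Omega)=O(1/A_n)$, and hence $P(\Omega)=0$. ∎
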